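# Sharp bounds for minimizing boundedly perturbed strictly convex quadratic functions on a ball in few rounds

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $f(x)=x^TAx+b^Tx$ be strictly convex and let $|p|\le s$ on a convex set $D\subset\mathbb R^n$. Phu and Pho proved that every global infimizer of $\tilde f=f+p$ lies within distance $\sqrt{2s/\lambda_{\min}}$ of the minimizer $x^*$ of $f$. We determine how far this estimate can be made constructive when $A$ and $b$ are unknown. Suppose that $D$ is the Euclidean unit ball, $n$ is large, and $\tilde f$ may be evaluated at $N$ points of $D$ in $k$ successive rounds, where $N\ge n^5$ is polynomial in $n$ and computation is free. Then the factor $2$ must be replaced by a factor whose exact order is
$$\sqrt{\frac n{\ln n}}+\frac{n}{k^2\sqrt{(k+\ln n)\ln n}}\qquad\text{or}\qquad\sqrt{\frac n{\ln n}}+\frac n{k^3\ln n}$$
for deterministic or randomized methods, respectively. Consequently, the best attainable order of accuracy takes $\Theta(n^{1/5})$ deterministic rounds but only $\Theta((n/\ln n)^{1/6})$ randomized rounds. Randomization loses this advantage if the perturbation may change between rounds.

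**Keywords:** Quadratic function; Bounded perturbation; Global infimizer; Lower complexity bound; Parallel evaluation; Randomized method

**AMS Subject Classification 2020:** 90C20, 90C31, 90C56, 90C60, 68Q17

## 1. Introduction

Let $D\subset\mathbb R^n$ be a compact convex set with nonempty interior, and let
$$f(x):=x^TAx+b^Tx,$$
where $A$ is symmetric and positive definite, with extreme eigenvalues $\lambda_{\min}$ and $\lambda_{\max}$. Denote by $x^*$ the solution of
$$(P)\qquad\text{minimize } f(x)\quad\text{subject to } x\in D.$$
A Borel function $p$ with $\sup_{x\in D}|p(x)|\le s$, where $s>0$, turns $(P)$ into
$$(\tilde P)\qquad\text{minimize } \tilde f(x):=f(x)+p(x)\quad\text{subject to } x\in D.$$
We call $(f,p)$ an *instance*. A point $\tilde x^*\in D$ is a *global infimizer* of $(\tilde P)$ if $\liminf_{x\in D,\,x\to\tilde x^*}\tilde f(x)=\inf_D\tilde f$. With $M(\delta):=\{x\mid x^TAx\le4\delta\}$, Phu and Pho [19, Theorem 4.1 and Corollary 4.2] showed that every global infimizer satisfies
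$$\tilde x^*-x^*\in\tfrac12M(2s),\qquad\|\tilde x^*-x^*\|\le\sqrt{2s/\lambda_{\min}}\tag{1.1}$$
(see also [17] and [18]).

The constant in (1.1) does not depend on the dimension, but $\tilde x^*$ is defined through all values of $\tilde f$. We ask which estimate of this form can hold for a point computed from finitely many values.

A *$(k,N)$-method* knows $D$ and $s$, but not $A$, $b$ or $p$. In each of $k$ rounds it selects finitely many points of $D$ and receives the values of $\tilde f$ there. Whatever it receives, it selects at most $N$ points altogether, and finally it returns a point $\hat x\in D$. Its choices are Borel functions of the values from earlier rounds and, if the method is *randomized*, of a random seed. Computation between rounds is unrestricted.

Let $\kappa_{\rm det}(k,N)$ be the infimum of all $\kappa$ for which some deterministic $(k,N)$-method achieves
$$f(\hat x)-f(x^*)\le\kappa s\tag{1.2}$$
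on every instance. Define $\kappa_{\rm ran}(k,N)$ likewise for randomized methods, requiring (1.2) with probability at least $2/3$. The optimality of $x^*$ gives
$$\lambda_{\min}\|\hat x-x^*\|^2\le(\hat x-x^*)^TA(\hat x-x^*)\le f(\hat x)-f(x^*).\tag{1.3}$$
Hence (1.2) yields both parts of (1.1) for $\hat x$, with $\kappa$ in place of $2$. Our lower bounds concern the first term of (1.3) and our upper bounds the last.

Convex minimization from boundedly perturbed values was studied in [2], [8], [16] and [21], without a limit on the number of rounds. The hiding argument of these papers shows that, on the ball, $\kappa$ is at least of order $\sqrt{n/\ln N}$ (compare [16, Theorem III.5]). Lower bounds on rounds are known for exact information [3], [5], [12], even for quadratic functions when the dimension exceeds the number of queries [15, Lemma A.9]. They cannot apply here, since $O(n^2)$ exact values determine $f$ in one round. Thus the need for several rounds is caused by $p$ alone. Rounds and bounded errors are treated together in [10] for highly smooth functions, where the number of rounds used under such errors depends on the condition number. We assume no bound on $A$ or $b$. To our knowledge, neither the dependence of $\kappa$ on $k$ nor the effect of randomization has been determined before.

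In Section 2, we construct hard instances on the unit ball. Theorem 2.2 gives lower bounds of order $n/k^{5/2}$ for deterministic methods and $n/k^3$ for randomized methods, up to factors depending on $\ln N$. It also shows that the deterministic bound applies to randomized methods if each round has its own perturbation.

Section 3 shows that the deterministic bound is attained. Theorem 3.4 also gives $\kappa_{\rm det}=O(\sqrt n+n/k^{5/2})$ for every $D$, with $O(n^4)$ evaluations. The method adapts the accelerated extragradient scheme of Monteiro and Svaiter [11] and the Hessian learning of Jiang and Mokhtari [6], who obtained the exponent $5/2$ with exact gradients.

Section 4 contains the main new argument. With exact gradients, the exponents $5/2$ and $3$ belong to Hessians bounded in the Frobenius norm and in the nuclear norm, respectively [9]. Finite differences only give us a Frobenius bound on the error in $A$. Nevertheless, Theorem 4.3 attains the exponent $3$ on the ball, by using that $p$ is one fixed function.

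In Section 5, Theorem 5.1 states the resulting exact orders on the ball. Corollary 5.2 gives the numbers of rounds, and Corollary 5.3 transfers the results to $(\tilde P)$.

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced operator norm, $\|\cdot\|_F$ is the Frobenius norm, $\bar B(0,1)$ is the closed unit ball, and
$$\ell:=\ln N.$$
Unless stated otherwise, $C$ and $n_0$ are absolute constants, which we do not optimize.

## 2. Lower bounds

In this section $D=\bar B(0,1)$ and $N\ge n\ge3$. We put
$$\theta:=\sqrt{12\ell/n},\qquad\varphi(t):=\max\{-\theta,\min\{t,\theta\}\}.$$
The objective function will be Nesterov's tridiagonal quadratic [14] in a random orthonormal system, the usual device for parallel lower bounds [5], [12]. The perturbation will erase those terms that the method has not yet discovered. The following lemma bounds their size.

**Lemma 2.1** *Let $u$ be uniformly distributed on the unit sphere of $\mathbb R^d$, where $d\ge n/2$, and let $q\le\min\{d,4k\}$. Then*
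$$\mathbb P(|u_1|>\theta)\le2N^{-3},\qquad\mathbb P\Big(\Big|\sum_{i=1}^{q-1}u_iu_{i+1}\Big|>\frac{48\sqrt{\ell(k+\ell)}}n\Big)\le2N^{-2}.$$

*Proof* The first inequality follows from the cap estimate $\mathbb P(u_1>\theta)\le e^{-d\theta^2/2}$ [1, Lemma 2.2].

The eigenvalues $\mu_i$ of the form $Q(x):=\sum_{i<q}x_ix_{i+1}$ satisfy $|\mu_i|\le1$, $\sum\mu_i=0$ and $\sum\mu_i^2\le q/2$. Write $u=G/\|G\|$ with $G$ standard Gaussian. Since $\|G\|$ is independent of $u$, we have $\mathbb E[Q(G)\mid u]=d\,Q(u)$. For $|t|\le1/4$, Jensen's inequality and the bound $-\ln(1-x)\le x+x^2$ for $|x|\le1/2$ give
$$\mathbb E\,e^{td\,Q(u)}\le\mathbb E\,e^{tQ(G)}=\prod_i(1-2t\mu_i)^{-1/2}\le e^{qt^2}.$$
Markov's inequality with $t=\pm\frac18\sqrt{\ell/(k+\ell)}$ bounds the second probability by $2e^{\ell/16-3\ell}\le2N^{-2}$. $\square$

**Theorem 2.2** *Suppose $768\,k\ell\le n$.*

(a) *For every deterministic $(k,N)$-method there is an instance on which*
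$$\lambda_{\min}\|\hat x-x^*\|^2\ge\frac{2^{-15}\,ns}{k^2\sqrt{\ell(k+\ell)}}.\tag{2.1}$$

(b) *For every randomized $(k,N)$-method there is an instance on which, with probability at least $1-2/N$,*
$$\lambda_{\min}\|\hat x-x^*\|^2\ge\frac{2^{-15}\,ns}{k^3\ell}.\tag{2.2}$$

(c) *Suppose instead that round $t$ returns values of $f+p_t$, where $|p_t|\le s$. For every randomized $(k,N)$-method there are $f,p_1,\dots,p_k$, fixed before the run, such that (2.1) holds with probability at least $1-4/N$.*

*In each case the perturbations are continuous, $\|x^*\|^2\le1/3$, and $\lambda_{\max}/\lambda_{\min}\le16k^2$.*

*Proof* Put $m:=4k-1$ and $\alpha:=1/(2\sqrt k)$. The assumption gives $m\le n/2$ and $\theta\le\alpha/4$. Let $v_1,\dots,v_m$ be a uniformly random orthonormal system, independent of the seed, and write $\xi_i=\xi_i(x):=v_i^Tx$. For $L>0$ to be chosen, define
$$f_t(x):=L\Big(\|x\|^2-\alpha\xi_1-\sum_{i=1}^{t-1}\xi_i\xi_{i+1}\Big),\qquad f:=f_m.$$
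The eigenvalues of $A$ are $L$ and $L(1-\cos\frac{j\pi}{4k})$, $j=1,\dots,m$. Hence $\lambda_{\min}\ge L/(8k^2)$ and $\lambda_{\max}\le2L$. In the span of the $v_i$, the equation $\nabla f=0$ reads $2\xi_i=\xi_{i-1}+\xi_{i+1}$, with $\xi_0:=\alpha$ and $\xi_{m+1}:=0$. Therefore
$$x^*=\alpha\sum_{i=1}^m\Big(1-\frac i{4k}\Big)v_i,\qquad\|x^*\|^2\le\frac{4k\alpha^2}3=\frac13.$$

Call a rule for answering the method *delayed* if its answers in round $t$ depend only on $v_1,\dots,v_t$ and on the points selected so far. Run the method against such a rule, and regard $\hat x$ as the only point of round $k+1$.

The points of round $t$ are determined by the seed and $v_1,\dots,v_{t-1}$. Given these data, $v_t,\dots,v_m$ is a uniformly random orthonormal system in a subspace of dimension $d=n-t+1\ge n/2$. So, for each point $x$ of round $t$, the vector $(\xi_t,\dots,\xi_m)$ is distributed as $c\,(u_1,\dots,u_{m-t+1})$. Here $u$ is as in Lemma 2.1, and $c\le1$ is the norm of the projection of $x$ onto that subspace. By the union bound,
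$$|\xi_i(x)|\le\theta\quad\text{for all }t\le k+1,\text{ all }x\text{ of round }t,\text{ and all }i\ge t,\tag{2.3}$$
except with probability $2m(N+1)N^{-3}\le2/N$. Likewise,
$$|f_t(x)-f(x)|\le\frac{48L\sqrt{\ell(k+\ell)}}n\quad\text{for all }t\le k\text{ and all }x\text{ of round }t,\tag{2.4}$$
except with probability $2/N$. Since $\xi_i(x^*)\ge\alpha/2$ for $k<i\le2k$, (2.3) implies
$$\lambda_{\min}\|\hat x-x^*\|^2\ge\frac L{8k^2}\,k\Big(\frac\alpha4\Big)^2=\frac L{512k^2}.\tag{2.5}$$

(a) Take $L:=ns/(48\sqrt{\ell(k+\ell)})$. Answer each point $x$ by $f_t(x)$, where $t$ is the first round in which $x$ occurs. This rule is delayed. Fix $v_1,\dots,v_m$ for which (2.3) and (2.4) both hold. At the selected points, define $p$ as the answer minus $f$. By (2.4), these finitely many values extend to a continuous function with $|p|\le s$. The run is then a run on the instance $(f,p)$, and (2.5) gives (2.1).

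(b) Take $L:=s/(4k\theta^2)=ns/(48k\ell)$ and
$$p(x):=L\sum_{i=1}^{m-1}\varphi(\xi_i)\varphi(\xi_{i+1}).$$
Then $|p|\le s$ and
$$\tilde f(x)=L\Big(\|x\|^2-\alpha\xi_1-\sum_{i=1}^{m-1}\big(\xi_i\xi_{i+1}-\varphi(\xi_i)\varphi(\xi_{i+1})\big)\Big).$$
In round $t$, answer by this expression with the terms $i\ge t$ omitted. This rule is delayed. Under (2.3) the omitted terms vanish, so by induction on $t$ the run coincides with the run on $\tilde f$. Thus (2.5), and hence (2.2), holds for the true run with probability at least $1-2/N$ over the seed and the $v_i$. By Fubini's theorem, the same is true over the seed alone for some fixed $v_1,\dots,v_m$.

(c) Take $L$ as in (a), and let $p_t$ be the truncation of $f_t-f$ to $[-s,s]$. Under (2.4), the run against the delayed answers $f_t$ coincides with the run against $f+p_t$. The conclusion follows as in (b). $\square$

A further restriction holds for any number of rounds. It is essentially known [16, Theorem III.5(iv)], and we include the short proof in the form we need.

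**Proposition 2.3** *Suppose $192\,\ell\le n$. For every $k$ and every randomized $(k,N)$-method there is an instance on which $\lambda_{\min}\|\hat x-x^*\|^2\ge\frac s{56}\sqrt{n/\ell}$ with probability at least $1-2/N$.*

*Proof* Let $v$ be a uniformly random unit vector, $L:=s/\theta$, $f(x):=L(\|x\|^2-v^Tx)$ and $p(x):=L\varphi(v^Tx)$. Run the method against the answers $L\|x\|^2$. By Lemma 2.1, except with probability $2/N$, all selected points and $\hat x$ satisfy $|v^Tx|\le\theta\le1/4$. The run then coincides with the run on $\tilde f$. Since $x^*=v/2$ and $\lambda_{\min}=L$, we get $\lambda_{\min}\|\hat x-x^*\|^2\ge L/16\ge\frac s{56}\sqrt{n/\ell}$. Finally, fix $v$ by Fubini's theorem. $\square$

## 3. Deterministic methods

We now show that (2.1) is of the right order. Here $D$ is any compact convex set with nonempty interior, and $K:=\frac12(D-D)$. Whenever a method picks an element of a compact set, it takes the lexicographically smallest one. If the set is empty, which does not happen on an instance, it stops.

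Call $(Y,\rho)$ a *frame* for $D$ if $K\subset\bar B(0,1)$, $Y\subset K$ is a finite set of unit vectors, $1\le\rho\le2\sqrt n$, and
$$\|h\|\le\rho\max_{y\in Y}|y^Th|\quad\text{for all }h\in\mathbb R^n,\qquad\sum_{y\in Y}c_y\,yy^T=I\quad\text{for some }c_y\ge0.\tag{3.1}$$
Note that $\sum c_y=n$ and $|Y|\ge n$. The following two constructions are standard (see [1] and [7]).

**Lemma 3.1** (a) *After a linear change of variables, $D$ has a frame with $\rho=\sqrt n$ and $|Y|\le n^2$.*

(b) *For each integer $r\in[1,n]$, the ball $\bar B(0,1)$ has a frame with $\rho=2\sqrt{n/r}$ and $|Y|\le2n5^r$.*

*Proof* (a) Make $\bar B(0,1)$ the ellipsoid of least volume containing $K$. John's theorem [1] provides unit vectors in $K$ satisfying the second part of (3.1). By Carathéodory's theorem, $n(n+1)/2$ of them suffice. The first part follows from $\|h\|^2=\sum c_y(y^Th)^2$.

(b) Split the coordinates into at most $2n/r$ blocks of size at most $r$. Let $Y$ consist of the standard basis and, for each block, a $\frac12$-net of its unit sphere with at most $5^r$ points. Some block $h'$ of $h$ has $\|h'\|\ge\sqrt{r/(2n)}\,\|h\|$, and some $y\in Y$ has $y^Th\ge\frac78\|h'\|$. $\square$

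Fix a frame and put
$$\sigma:=10\rho s.$$
For $y\in K$, choose $y^+,y^-\in D$ with $y=\frac12(y^+-y^-)$, taking $y^\pm=\pm y$ if $D=\bar B(0,1)$. For $x,y\in K$, define
$$\beta(x,y):=\tfrac12\Big[\tilde f\big(\tfrac{x^++y^+}2\big)-\tilde f\big(\tfrac{x^++y^-}2\big)-\tilde f\big(\tfrac{x^-+y^+}2\big)+\tilde f\big(\tfrac{x^-+y^-}2\big)\Big].$$
The same expression for $f$ equals $x^TAy$. Therefore
$$|\beta(x,y)-x^TAy|\le2s.\tag{3.2}$$

**Lemma 3.2** *Each of the following can be obtained in one round:*

(a) *for given $z\in D$, a vector within $\sigma$ of $\nabla f(z)$, from $4|Y|$ evaluations;*

(b) *for given $u\in K$, a vector within $\sigma$ of $Au$, from $4|Y|$ evaluations;*

(c) *a symmetric matrix $B_0$ with $\|A-B_0\|\le4\rho^2s$ and $\|A-B_0\|_F\le4\rho s\sqrt n$, from $4|Y|^2$ evaluations.*

*Proof* (a) For quadratic $f$, we have $f(x)-f(x')=\nabla f(\frac{x+x'}2)^T(x-x')$. As $\nabla f$ is affine, it follows that
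$$y^T\nabla f(z)=2\Big[f\big(\tfrac{z+y^+}2\big)-f\big(\tfrac{z+y^-}2\big)\Big]-\tfrac12\big[f(y^+)-f(y^-)\big].$$
Replacing $f$ by $\tilde f$ gives an estimate with error at most $5s$. Choose $g$ such that $y^Tg$ is within $5s$ of this estimate for every $y\in Y$. This is possible because $\nabla f(z)$ has that property. By (3.1), $\|g-\nabla f(z)\|\le10\rho s$.

(b) Argue in the same way with the estimates $\beta(y,u)$ of $y^TAu$.

(c) Choose a symmetric $B_0$ with $|y^TB_0y'-\beta(y,y')|\le2s$ for all $y,y'\in Y$, which (3.2) permits. For $H:=A-B_0$, (3.1) gives $\|Hy\|\le4\rho s$ on $Y$. Hence $\|Hh\|\le\rho\max_y|h^THy|\le4\rho^2s\|h\|$ and $\|H\|_F^2=\sum c_y\|Hy\|^2\le16n\rho^2s^2$. $\square$

Parts (a) and (c) can be carried out in the same round. The model $g^T(x-z)+(x-z)^TB_0(x-z)$ then differs from $f(x)-f(z)$ by at most $2\sigma+16\rho^2s\le36\rho^2s$ on $D$. So, after one round, its minimizer $\hat x$ on $D$ satisfies
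$$f(\hat x)-f(x^*)\le72\rho^2s.\tag{3.3}$$

To use further rounds, fix $L>0$ and start with $x_0=z_0\in D$. A *trial* for step $j\ge1$ uses a symmetric matrix $B$ and takes two rounds. Write $x=x_{j-1}$, $z=z_{j-1}$, $a:=j/(4L)$ and $\tau:=2/(j+1)$.

1. Obtain $g$ within $\sigma$ of $\nabla f((1-\tau)x+\tau z)$.
2. Let $w$ minimize $a\,g^T(w-z)+a\tau(w-z)^TB(w-z)+\frac12\|w-z\|^2$ on $D$. Put $d:=w-z$, $h:=g+2\tau Bd$ and $x':=(1-\tau)x+\tau w$.
3. Obtain $g'$ within $\sigma$ of $\nabla f(x')$.
4. If $\|g'-h\|\le2\tau L\|d\|+2\sigma$, *accept* the trial: put $x_j:=x'$, and let $z_j$ be the projection of $z-ag'$ onto $D$. Otherwise *reject* it, change $B$, and try step $j$ again.

As in [4], the gradient errors do not accumulate, because $D$ is bounded.

**Proposition 3.3** (a) *In a rejected trial, $\|(A-B)d\|>L\|d\|$.*

(b) *Whatever matrices $B$ are used, after $m$ accepted trials*
$$f(x_m)-f(x^*)\le\frac{16L}{m^2}+6\sigma.$$

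*Proof* (a) The two true gradients differ by $2\tau Ad$. Hence
$$\|g'-g-2\tau Ad\|\le2\sigma,\tag{3.4}$$
and so $\|g'-h\|\le2\tau\|(A-B)d\|+2\sigma$.

(b) Put $S_j:=j(j+1)/(8L)$. Then $S_j=S_{j-1}+a$, $\tau=a/S_j$ and $2La\tau\le1$. Consider the accepted trial of step $j$, and write $z':=z_j$. The first-order conditions for $z'$ and $w$ give
$$a\,g'^T(z'-x^*)\le\tfrac12\big(\|z-x^*\|^2-\|z'-x^*\|^2-\|z'-z\|^2\big),$$
$$a\,h^T(w-z')\le d^T(z'-w)=\tfrac12\big(\|z'-z\|^2-\|d\|^2-\|z'-w\|^2\big).$$
The acceptance test and $\operatorname{diam}D\le2$ give
$$a(g'-h)^T(w-z')\le(\|d\|+2a\sigma)\|w-z'\|\le\tfrac12\|d\|^2+\tfrac12\|w-z'\|^2+4a\sigma.$$
Adding these three inequalities and replacing $g'$ by $\nabla f(x_j)$, we obtain
$$a\nabla f(x_j)^T(w-x^*)\le\tfrac12\|z_{j-1}-x^*\|^2-\tfrac12\|z_j-x^*\|^2+6a\sigma.$$
On the other hand, convexity and $S_jx_j=S_{j-1}x_{j-1}+aw$ imply
$$S_j\big(f(x_j)-f(x^*)\big)-S_{j-1}\big(f(x_{j-1})-f(x^*)\big)\le a\nabla f(x_j)^T(w-x^*).$$
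Summation over $j$ yields $S_m(f(x_m)-f(x^*))\le2+6\sigma S_m$. $\square$

It remains to keep $L$ small while allowing few rejections.

**Theorem 3.4** *Let $k\ge1$.*

(a) *For every compact convex $D$ with nonempty interior,*
$$\kappa_{\rm det}(k,20n^4)\le C\Big(\sqrt n+\frac n{k^{5/2}}\Big).$$

(b) *If $D=\bar B(0,1)$, $n\ge n_0$ and $n^5\le N\le e^n$, then*
$$\kappa_{\rm det}(k,N)\le C\Big(\sqrt{\frac n\ell}+\frac n{k^2\sqrt{\ell(k+\ell)}}\Big).$$

*Both bounds remain valid if each evaluation has its own error of absolute value at most $s$.*

*Proof* We show that, for any frame, $k$ rounds and $20|Y|^2$ evaluations suffice for
$$f(\hat x)-f(x^*)\le Cs\Big(\rho+\frac\rho{k^2}\min\{\rho,\sqrt{n/k}\}\Big).\tag{3.5}$$
For $k\le3$ this follows from (3.3). For $k\ge4$, put
$$m:=\min\{\lfloor k/4\rfloor,n\},\qquad L:=4\rho s\min\{\rho,\sqrt{n/m}\}.$$
Begin with $B=B_0$ and perform trials until $m$ are accepted. After a rejection, replace $B$ by its Frobenius projection $B^+$ onto
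$$\mathcal C:=\{B'\text{ symmetric}\mid\|g'-g-2\tau B'd\|\le2\sigma\}.$$
This closed convex set contains $A$ by (3.4). Moreover,
$$2\tau\|(B^+-B)d\|\ge\|g'-h\|-2\sigma>2\tau L\|d\|,$$
so $\|B^+-B\|_F>L$. The projection inequality now gives
$$\|A-B^+\|_F^2<\|A-B\|_F^2-L^2.\tag{3.6}$$
If $L=4\rho s\sqrt{n/m}$, then Lemma 3.2(c) and (3.6) allow fewer than $m$ rejections. If $L=4\rho^2s$, then Lemma 3.2(c) and Proposition 3.3(a) allow none. Hence the method uses at most $1+2(2m-1)\le k$ rounds and $4|Y|^2+16n|Y|\le20|Y|^2$ evaluations. Proposition 3.3(b) yields (3.5).

A linear change of variables maps instances to instances and preserves (1.2), so (a) follows from Lemma 3.1(a). For (b), use Lemma 3.1(b) with $r=\lceil\ell/20\rceil$. Then $\rho\le9\sqrt{n/\ell}$ and $|Y|\le10N^{0.3}$, so $20|Y|^2\le N$ for large $n$. We have only used that every received value is within $s$ of the value of $f$, which proves the last assertion. $\square$

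## 4. Randomized methods

In (3.6), the progress made by a rejection is quadratic in $L$. This is why $m$ rejections only lead to $L$ of order about $ns/\sqrt m$. In this section we make the progress linear in $L$. Each rejection will produce a new probability distribution under which the mean of a fixed error function is smaller. Since this mean is bounded, few rejections can occur. The reasoning is analogous to the density increment argument of Roth [20].

Let $D=\bar B(0,1)$ and $n\ge n_0$. Take the frame of Lemma 3.1(b) with $r=\lceil\frac14\ln n\rceil$, so that
$$\rho\le4\sqrt{n/\ln n},\qquad\sigma\le40s\sqrt{n/\ln n},\qquad|Y|\le10n^{3/2}.$$
The first round provides $B_0$, and $H:=A-B_0$ satisfies $\|H\|_F\le8ns$. Fix a positive integer $m\le n^{1/6}$ and put
$$\delta:=\frac{ns}m,\qquad R:=\sqrt{\frac{\ln n}{20}}.$$

For nonzero $x,y\in\mathbb R^n$, define
$$F(x,y):=\|x\|\|y\|\,\beta\Big(\frac x{\|x\|},\frac y{\|y\|}\Big)-x^TB_0y,$$
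and put $F(x,y):=0$ if $x=0$ or $y=0$. One value of $F$ costs four evaluations of $\tilde f$ in $D$. By (3.2), for $Z=(x,y)\in\mathbb R^{2n}$,
$$F(Z)=x^THy+\psi(Z),\qquad|\psi(Z)|\le s\|Z\|^2,\qquad|F(Z)|\le5ns\|Z\|^2.\tag{4.1}$$
The Borel function $\psi$ is unknown, but it is the same in every round.

Let $\Omega:=\{(u,w)\in\mathbb R^{2n}\mid\|u\|=\|w\|=1\}$. For given $\omega_1,\dots,\omega_j\in\Omega$, where $0\le j\le m$, put
$$Z_j:=G+R\sum_{i=1}^j\varepsilon_i\omega_i.$$
Here $G$ is standard Gaussian in $\mathbb R^{2n}$, and $\varepsilon,\varepsilon_1,\varepsilon_2,\dots$ are uniform signs, all independent. Expectations and $L^q$ norms refer to these auxiliary variables only, with the $\omega_i$ held fixed.

For large $n$ we have $2m^2R^2\le n$ and $\mathbb E\|G\|^8\le(4n)^4$. Hence $\mathbb E\|Z_j\|^2\le3n$ and $(\mathbb E\|Z_j\|^8)^{1/4}\le9n$, and (4.1) gives
$$|\mathbb E\psi(Z_j)|\le3ns,\qquad\|\psi(Z_j)\|_{L^2}\le9ns,\qquad\|F(Z_j)\|_{L^4}\le45n^2s.\tag{4.2}$$

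The effect of one further shift $\omega=(u,w)\in\Omega$ is measured by
$$\Delta_j(\omega):=\mathbb EF(Z_j+R\varepsilon\omega)-\mathbb EF(Z_j).$$
By (4.1),
$$\Delta_j(\omega)=R^2u^THw+\mathbb E\psi(Z_j+R\varepsilon\omega)-\mathbb E\psi(Z_j).\tag{4.3}$$
Put $\Lambda_\omega:=\exp(R\,\omega^TG-R^2)$ and $\chi_\omega:=\frac12(\Lambda_\omega+\Lambda_{-\omega})-1$. Since $\|\omega\|^2=2$, the variable $\Lambda_\omega$ is the likelihood ratio of the shift $G\mapsto G+R\omega$. Therefore
$$\Delta_j(\omega)=\mathbb E[F(Z_j)\chi_\omega]=R^2u^THw+\mathbb E[\psi(Z_j)\chi_\omega].\tag{4.4}$$
From $\mathbb E\Lambda_\omega^q=e^{q(q-1)R^2}$ we obtain
$$\mathbb E\chi_\omega=0,\qquad\|\chi_\omega\|_{L^2}\le e^{R^2}=n^{1/20},\qquad\|\chi_\omega\|_{L^4}\le2n^{3/20}.\tag{4.5}$$
By (4.4), a single sample serves for all shifts at once.

**Lemma 4.1** *Given $\omega_1,\dots,\omega_j$, one round of at most $124n^4$ evaluations yields a continuous function $\hat\Delta$ on $\Omega$ such that, with probability at least $1-(9/n)^n$,*
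$$\sup_{\omega\in\Omega}|\hat\Delta(\omega)-\Delta_j(\omega)|\le\delta.\tag{4.6}$$

*Proof* We have
$$\mathbb E(\Lambda_\omega-\Lambda_{\omega'})^2=2e^{2R^2}-2e^{R^2\omega^T\omega'}\le R^2e^{2R^2}\|\omega-\omega'\|^2.$$
By (4.2) and (4.4), $\Delta_j$ is therefore Lipschitz with constant $45n^2sRe^{R^2}\le n^{2.1}s$. Let $\mathcal N\subset\Omega$ be a $2n^{-2}$-net with at most $(3n^2)^{2n}$ points.

We use the median of means [13]. Evaluate $F$ at $30n+1$ groups of $n^3$ independent copies of $Z_j$. For $\omega\in\mathcal N$, average $F(Z_j)\chi_\omega$ within each group, and let $\mu(\omega)$ be the median of these averages.

By (4.2) and (4.5), one term has second moment at most $8100\,n^{4.3}s^2$. Since $\delta\ge n^{5/6}s$, Chebyshev's inequality shows that one average misses $\Delta_j(\omega)$ by more than $\delta/2$ with probability at most $32400\,n^{-11/30}\le\frac14n^{-1/3}$. The median does so with probability at most
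$$2^{30n+1}\big(\tfrac14n^{-1/3}\big)^{15n+1}\le n^{-5n}.$$
Thus $|\mu-\Delta_j|\le\delta/2$ on all of $\mathcal N$, except with probability $(9/n)^n$. In that case the function
$$\hat\Delta(\omega):=\min_{\omega'\in\mathcal N}\big(\mu(\omega')+n^{2.1}s\,\|\omega-\omega'\|\big)$$
satisfies $-\delta/2\le\hat\Delta-\Delta_j\le\delta/2+4n^{0.1}s\le\delta$. $\square$

Next, we find a small subspace on whose orthogonal complement no shift has a large positive effect. On this subspace we measure $A$ directly.

**Lemma 4.2** *Suppose that (4.6) holds. One more round of at most $4n|Y|$ evaluations yields a subspace $W\subset\mathbb R^n$ and a symmetric matrix $B$ such that*
$$\Delta_j(u,w)\le3\delta\quad\text{for all unit vectors }u,w\in W^\perp\tag{4.7}$$
*and, with $\Pi$ the orthogonal projection onto $W^\perp$,*
$$\|A-B-\Pi H\Pi\|\le\eta:=50\,\sigma m\,n^{1/20}.\tag{4.8}$$

*Proof* Start with $W=\{0\}$. As long as some unit vectors $u,w\in W^\perp$ satisfy $\hat\Delta(u,w)>2\delta$, choose such a pair maximizing $\hat\Delta$ and enlarge $W$ by its span. When this process stops, (4.7) holds.

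Let $\omega_i'=(u_i,w_i)$, $i=1,\dots,q$, be the chosen pairs. Each has $\Delta_j(\omega_i')>\delta$. The matrices $u_iw_i^T$ are orthonormal for the Frobenius inner product. The vectors $\omega_i'$ are mutually orthogonal, so the centered variables $\chi_{\omega_i'}$ are independent, and hence orthogonal in $L^2$. Applying Bessel's inequality to each of the two terms on the right of (4.4), we get
$$\delta\sqrt q\le\Big(\sum_{i=1}^q\Delta_j(\omega_i')^2\Big)^{1/2}\le R^2\|H\|_F+e^{R^2}\|\psi(Z_j)\|_{L^2}\le17ns\,e^{R^2}.$$
Consequently, $\sqrt{\dim W}\le\sqrt{2q}\le25\,m\,n^{1/20}$.

Let $(e_i)$ be an orthonormal basis of $W$, and put $P:=I-\Pi$. By Lemma 3.2(b), one round gives vectors $a_i$ with $\|a_i-Ae_i\|\le\sigma$. The matrix $T:=\sum_i(a_i-B_0e_i)e_i^T$ satisfies $\|T-HP\|\le\sigma\sqrt{\dim W}$. Let $B$ be $B_0$ plus the symmetric part of $T+T^T\Pi$. Since
$$H-\Pi H\Pi=HP+(HP)^T\Pi$$
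is symmetric, the left side of (4.8) is at most $2\sigma\sqrt{\dim W}\le\eta$. $\square$

**Theorem 4.3** *Let $D=\bar B(0,1)$, $n\ge n_0$ and $k\ge1$. There is a randomized $(k,n^5)$-method which, on every instance, achieves with probability at least $1-2^{-n}$*
$$f(\hat x)-f(x^*)\le Cs\Big(\sqrt{\frac n{\ln n}}+\frac n{k^3\ln n}\Big).$$

*Proof* For $k\le6$, use (3.3). For $k\ge7$, put
$$m:=\min\{\lfloor k/7\rfloor,\lfloor n^{1/6}\rfloor\},\qquad L:=11\delta/R^2.$$
Since $\sigma m^2n^{1/20}R^2=O(s\,n^{53/60}\ln n)$, we have for large $n$
$$\eta+2\sigma\le\delta/R^2.\tag{4.9}$$

After computing $B_0$, the method works in phases $j=0,1,\dots,m-1$. Phase $j$ starts with $\omega_1,\dots,\omega_j$ known and obtains $W$, $\Pi$ and $B$ from Lemmas 4.1 and 4.2, using fresh samples. It then continues the trials of Section 3 with this $B$. As soon as $m$ trials have been accepted in total, the method returns $x_m$.

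If a trial is rejected, with vector $d$, put $u:=\Pi d/\|\Pi d\|$. In one more round, obtain a vector $\hat a$ within $\sigma$ of $Au$, and put
$$v:=\Pi(\hat a-B_0u),\qquad w:=v/\|v\|,\qquad\omega_{j+1}:=(u,w).$$
This ends phase $j$. If a denominator vanishes, or if phase $m-1$ ends in this way, the method returns $0$.

Altogether there are at most $1+3m+2(2m-1)\le k$ rounds and $O(mn^4)$ evaluations, which is at most $n^5$ for large $n$. Lemma 4.1, applied conditionally on the past, shows that (4.6) holds in all phases except with probability $m(9/n)^n\le2^{-n}$. Assume from now on that it does.

Consider a rejection in phase $j$. Proposition 3.3(a) and (4.8) give $\|\Pi H\Pi d\|>(L-\eta)\|d\|$. Hence $\Pi d\ne0$ and $\|\Pi Hu\|>L-\eta$. As $\|v-\Pi Hu\|\le\sigma$, we get $\|v\|>L-\eta-\sigma>0$ and, by (4.9),
$$u^THw=w^T\Pi Hu\ge\|v\|-\sigma>L-\eta-2\sigma\ge10\delta/R^2.$$
Both $u$ and $w$ lie in $W^\perp$. Therefore (4.3) and (4.7) imply
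$$\mathbb E\psi(Z_{j+1})-\mathbb E\psi(Z_j)=\Delta_j(\omega_{j+1})-R^2u^THw\le-7\delta.\tag{4.10}$$
If all $m$ phases ended with a rejection, summing (4.10) would give
$$\mathbb E\psi(Z_0)-\mathbb E\psi(Z_m)\ge7m\delta=7ns,$$
whereas (4.2) bounds the left side by $6ns$. So the method returns $x_m$, and Proposition 3.3(b) yields
$$f(x_m)-f(x^*)\le\frac{176\,ns}{m^3R^2}+6\sigma.$$
The first term is $O(ns/(k^3\ln n))$ if $m=\lfloor k/7\rfloor$, and $O(s\sqrt n/\ln n)$ otherwise. $\square$

The summation of (4.10) requires $\psi$ to be the same in all phases. Theorem 2.2(c) shows that this requirement cannot be removed by another proof or another method.

## 5. Attainable accuracy and number of rounds

We now combine the preceding results. The notation $X\asymp X'$ means that $X/X'$ lies between two positive constants.

**Theorem 5.1** *Let $D=\bar B(0,1)$ and $k\ge1$.*

(a) *If $n\ge n_0$ and $n^5\le N\le e^{n/192}$, then, with absolute constants,*
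$$\kappa_{\rm det}(k,N)\asymp\sqrt{\frac n\ell}+\frac n{k^2\sqrt{\ell(k+\ell)}}.$$
*If the perturbation may change between rounds, this is the exact order for both deterministic and randomized methods.*

(b) *If $\gamma\ge5$, $n\ge n_0(\gamma)$ and $n^5\le N\le n^\gamma$, then, with constants depending only on $\gamma$,*
$$\kappa_{\rm ran}(k,N)\asymp\sqrt{\frac n{\ln n}}+\frac n{k^3\ln n}.$$

*These orders are unchanged if the error is measured by either of the other two terms in (1.3).*

*Proof* The upper bounds are Theorems 3.4(b) and 4.3. If $768k\ell\le n$, take the larger of the lower bounds in Theorem 2.2 and Proposition 2.3. If $768k\ell>n$, then both $n/(k^2\sqrt{\ell(k+\ell)})$ and $n/(k^3\ell)$ are at most $n/(k\ell)<768$, so Proposition 2.3 suffices. In view of (1.3), these bounds apply to all three error measures. $\square$

**Corollary 5.2** *Under the assumptions of Theorem 5.1(b), fix a constant $C_1$ that is sufficiently large in terms of $\gamma$. The least number of rounds in which (1.2) can be achieved with $\kappa=C_1\sqrt{n/\ln n}$ is of order*
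$$n^{1/5}\ \text{ for deterministic methods},\qquad(n/\ln n)^{1/6}\ \text{ for randomized methods},$$
*with constants depending on $\gamma$ and $C_1$.*

*Proof* Here $\ell\asymp\ln n$. By Theorem 5.1, the necessary and sufficient conditions are, up to constant factors, $k^2\sqrt{k+\ln n}\ge\sqrt n$ and $k^3\ge\sqrt{n/\ln n}$, respectively. $\square$

For example, with $k=\lceil n^{1/6}\rceil$ rounds, the best deterministic error exceeds the best randomized error by a factor of order $n^{1/12}$.

Finally, we return to $(\tilde P)$. Let $S_s$ be its set of global infimizers, which is nonempty because $D$ is compact.

**Corollary 5.3** *Under the assumptions of Theorem 5.1(b), the deterministic and randomized orders in Theorem 5.1 remain valid if the error is measured by*
$$\tilde f(\hat x)-\inf_D\tilde f\qquad\text{or by}\qquad\lambda_{\min}\operatorname{dist}(\hat x,S_s)^2.$$

*Proof* The first quantity differs from $f(\hat x)-f(x^*)$ by at most $2s$. By (1.1), the square root of the second differs from $\sqrt{\lambda_{\min}}\,\|\hat x-x^*\|$ by at most $\sqrt{2s}$. These differences are absorbed in the constants, since $\sqrt{n/\ln n}\to\infty$. $\square$

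By a change of variables, these results hold on every ellipsoid. Theorems 3.4(a) and 5.1(a) also show that, for deterministic methods and polynomial $N\ge n^5$, the ball is the hardest compact convex domain up to a factor $O(\ln n)$. We do not know whether randomized methods attain the exponent $3$ on every such domain.
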